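# Coherent Projection of Black-Box Conditionals without Structural Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A black box that reports the full conditionals of $d$ binary variables may be incompatible with every joint distribution. The finite-query cost of finding its best coherent approximation is known for weak pairwise models under uniform evaluation. We treat joints with interactions of every order, under an arbitrary known evaluation distribution. A projector may make $B$ queries for each answer, and all its answers must be exact conditionals of one joint.

Against all joints whose evaluated logits are bounded by a constant, the budget for excess conditional Kullback–Leibler (KL) risk $\varepsilon$ is $d^{\Theta(\log(1/\varepsilon))}$, for $\exp(-d^{1/3})\le\varepsilon\le\varepsilon_0$. Thus every fixed accuracy costs polynomially many queries, but no budget polynomial in both $d$ and $1/\varepsilon$ suffices. For squared log-odds loss, the minimax excess risk against all positive joints is $\Theta(\min\{1,d^2/B\})$, up to exponentially large budgets.

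Both upper bounds come from a theorem about weighted graphs. On $n$ vertices, least-squares potentials can be approximated with $O(\varepsilon^{-1}\log^2 n)$ edge readings per vertex, whatever the condition number. The lower bounds allow adaptive queries.

**Keywords:** probabilistic coherence; joint reconstruction; query complexity; local computation; electrical networks

## 1. Introduction

A model that predicts each of $d$ binary variables from the others supplies $d2^{d-1}$ probabilities. A joint distribution has only $2^d-1$ degrees of freedom, so these probabilities are generally incompatible. A natural remedy is to replace them by the conditionals of the best-fitting joint. This is a convex problem, but it has exponentially many variables and an input too large to read.

Wu, Zhou, Zhou and Lyu [1] asked how well such a projection can be approximated from $B$ exact answers. For pairwise joints with parameter norm at most $R$, they obtained the passive minimax rate $\min\{R\sqrt{d/B},d^2/B\}$ over a window of budgets. Their joints have root-mean-square logit $O(1/d)$, and their evaluation distribution is uniform. A predictor of text or tabular data, in contrast, may have strong interactions of every order and very unevenly distributed contexts. For unstructured tables, they show that the total number of queries must be exponential [1, Proposition 2].

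That barrier concerns a learner that eventually discards the black box. We keep the black box and charge for the queries behind each answer. The difficulty is then coordination. Separately computed answers must fit together exactly, and the joint they define must nearly solve a global optimization problem. We determine the cost of this coordination.

**Contributions**

1. *Conditional-KL characterization.* For every evaluation distribution and every table, $d^{O(\log(1/\varepsilon))}$ nonadaptive queries per answer come within $\varepsilon$ of the best joint with bounded logits. No sparsity, interaction order, mixing time or near-compatibility is assumed. An adaptive lower bound matches the exponent up to a constant factor.
2. *Log-odds characterization.* Under squared log-odds loss, the rate against all positive joints is $d^2/B$. The uniform evaluation distribution is already a worst case.
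3. *Sparse projection on graphs.* On every weighted $n$-vertex graph, the map from edge data to least-squares potentials has a random approximation with $B$ nonzero entries per row and relative mean squared error $O(\log^2 n/B)$. This order is optimal.

Section 2 reviews related work and Section 3 defines the model. Section 4 states the minimax results, Section 5 gives the construction, and Section 6 discusses scope. The appendices contain the proofs.

## 2. Related Work

**Compatibility and compromise.** Brook [2] and Besag [3] recover a positive joint from compatible conditionals by multiplying odds along a path. For incompatible tables their formula still defines a joint, which need not be near-optimal. Near-compatibility and optimal compromises are studied in [4, 5], and joint constructions for masked language models in [6]. These works do not bound the query cost of a near-optimal joint in high dimension.

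**Local computation.** Our access model is that of local reconstruction and local computation algorithms [7, 8]. Log-odds projection is an instance of least-squares ranking on a graph [9], and hence a Laplacian system. Andoni, Krauthgamer and Pogrow [10] solve such systems locally with a coordinatewise guarantee. They show that this guarantee requires a polynomial dependence on the condition number. We use the energy norm, which is the norm relevant to excess risk, and obtain bounds free of the condition number.

**Localization and other tools.** Schild, Rao and Srivastava [11] bounded the norm of the entrywise absolute transfer-current matrix by $O(\log^2 n)$. Gurel-Gurevich, Nachmias and Sachdeva [12] obtained the optimal $O(\log n)$. The heat-kernel and entropy argument in Step 1 of Appendix A follows the idea of [12]. We add a balancing argument and a sampling scheme that produce one potential with a bounded query count at every vertex.

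Our nonlinear iteration adapts the multilevel Picard method [13]. The KL lower bound uses the classical difference between series and parallel laminates [14]. Its simulation step is in the spirit of composition theorems for randomized query complexity [15].

| Work | Target | Design or graph | Guarantee |
|---|---|---|---|
| Wu et al. [1] | Best weak pairwise joint, KL | Uniform | Minimax rate in total passive budget |
| Andoni et al. [10] | One coordinate of a Laplacian solution | Well conditioned | Polynomial in the condition number |
| Theorem 1 | Best bounded-logit joint, KL | Arbitrary, known | $d^{\Theta(\log(1/\varepsilon))}$ queries per answer |
| Theorem 2 | Best positive joint, log-odds | Arbitrary, known | $\Theta(d^2/\varepsilon)$ queries per answer |

## 3. Problem Formulation

A *key* $e=(j,x_{-j})$ consists of a target coordinate and a context. It is an edge of the cube $\{-1,+1\}^d$, with endpoints $e^-$ and $e^+$ obtained by setting $x_j=-1$ and $x_j=+1$. A *teacher* is an arbitrary fixed table $p_e\in[0,1]$, where $p_e$ is the reported probability that $X_j=+1$. A query returns one entry exactly.

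Let $\sigma$ be the logistic function. A positive joint $q\propto\exp f$ has conditional probabilities $\sigma(u_q(e))$, where
$$u_q(e)=\nabla f(e):=f(e^+)-f(e^-).$$
A *design* $\mu$ is any probability distribution on keys. Write $\langle u,v\rangle=\sum_e\mu_eu_ev_e$, with norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto the space of gradients $\nabla f$.

With $\mathrm{kl}$ denoting Bernoulli relative entropy, the two risks are
$$R^{\rm KL}_\mu(q;p)=\sum_e\mu_e\,\mathrm{kl}\big(p_e,\sigma(u_q(e))\big),\qquad R^{\rm LS}_\mu(q;p)=\|u_q-\operatorname{logit}p\|^2 .$$
The first is the risk used in [1]. Reversing a key replaces $(p_e,u_e)$ by $(1-p_e,-u_e)$ and changes neither loss, so we orient keys as convenient. The KL comparison class is
$$\mathcal Q_M(\mu)=\{q>0:\ |u_q(e)|\le M\text{ whenever }\mu_e>0\}.$$
For a design with full support, this class has the full dimension $2^d-1$.

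**Query protocol and budget.** A *budget-$B$ projector* knows $\mu$ and draws one random seed, independently of the teacher. Each seed and teacher determine a positive joint $\widehat q$. Given any key, the projector must compute the corresponding conditional of $\widehat q$ with at most $B$ possibly adaptive queries. It keeps nothing between answers except the seed.

Coherence is therefore exact for every seed, including on keys of zero weight. The output need not belong to $\mathcal Q_M(\mu)$. A learner in the protocol of [1] is a special case, with its sampled keys included in the seed.

Taking infima over budget-$B$ projectors $\mathcal A$, define
$$\mathfrak M^{\rm KL}_B(d,M)=\sup_\mu\inf_{\mathcal A}\sup_p\Big\{\mathbb ER^{\rm KL}_\mu(\widehat q;p)-\inf_{q\in\mathcal Q_M(\mu)}R^{\rm KL}_\mu(q;p)\Big\},$$
$$\mathfrak M^{\rm LS}_B(d)=\sup_\mu\inf_{\mathcal A}\sup_{\|\operatorname{logit}p\|\le1}\Big\{\mathbb ER^{\rm LS}_\mu(\widehat q;p)-\inf_{q>0}R^{\rm LS}_\mu(q;p)\Big\}.$$

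**Identities used in the proofs.** By orthogonality, the log-odds excess risk of $q$ equals $\|u_q-\Pi\operatorname{logit}p\|^2$. For KL loss,
$$\mathrm{kl}(p,\sigma(u))-\mathrm{kl}(p,\sigma(v))=\mathrm{kl}(\sigma(v),\sigma(u))+(\sigma(v)-p)(u-v).\tag{1}$$
Logarithms are natural.

## 4. Finite-Query Characterization

### 4.1 Minimax rates

**Theorem 1 (Conditional-KL rate).** *Fix $M>0$. There are $c,C,d_0>0$, depending only on $M$, such that for $d\ge d_0$ and $1\le B\le\exp\sqrt d$,*
$$c\,B^{-C/\log d}\ \le\ \mathfrak M^{\rm KL}_B(d,M)\ \le\ C\,B^{-c/\log d}.$$
*The upper bound holds for all $B\ge1$ and uses nonadaptive queries. Consequently, for $\exp(-d^{1/3})\le\varepsilon\le\varepsilon_0(M)$, the least budget with minimax excess risk at most $\varepsilon$ is*
$$d^{\Theta_M(\log(1/\varepsilon))}.$$

**Theorem 2 (Log-odds rate).** *For all sufficiently large $d$ and $1\le B\le2^{d/25}$,*
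$$\frac1{1024}\min\Big\{1,\frac{d^2}B\Big\}\ \le\ \mathfrak M^{\rm LS}_B(d)\ \le\ \min\Big\{1,\frac{166\,d^2}B\Big\}.$$
*The upper bound holds for all $d$ and $B$ and uses nonadaptive queries. The lower bound holds for the uniform design and teacher logits in $\{-1,+1\}$.*

### 4.2 Rate interpretation

In the pairwise problem, $d^2$ is the order of the number of parameters. In Theorem 2 there are $2^d-1$ parameters, and $d^2$ arises as the squared logarithm of the number of outcomes.

The two losses have comparable curvature on bounded logits, yet their costs differ sharply. Excess risk $1/d$ takes $\Theta(d^3)$ queries under log-odds loss and $d^{\Theta(\log d)}$ under KL loss.

Informally, a KL projection consists of about $\log(1/\varepsilon)$ linear projections with a nonlinear map between successive ones. The query costs of these stages multiply. The lower bound builds a design on which this multiplication is unavoidable.

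### 4.3 A supporting comparison

Some control of the comparator's logits is necessary in Theorem 1.

**Proposition 3 (Unbounded comparators).** *Let $d\ge3$ and $B\le2^{d-1}-1$. If $\mathcal Q_M(\mu)$ is replaced by all positive joints, the minimax excess KL risk is at least $1/50$.*

Appendix E gives the proof.

## 5. Sparse Projection and Its Iteration

The definitions of $\nabla$, $\|\cdot\|$ and $\Pi$ apply to any finite oriented graph with positive edge weights $\mu_e$.

**Theorem 4 (Sparse projection).** *Let $(V,E,\mu)$ be a weighted graph with at most $n$ vertices, $n\ge2$, and let $B>0$. There is a random matrix $S\in\mathbb R^{V\times E}$, always having at most $B$ nonzero entries in each row, such that*
$$\mathbb E\|\nabla Sw-\Pi w\|^2\le\frac{171\log^2n}{B}\,\|w\|^2\qquad\text{for every }w\in\mathbb R^E .$$

For the graph of positive-weight keys, $n=2^d$ and the factor is at most $83d^2/B$. Take $B/2$ entries per row and set $\widehat q\propto\exp(S\operatorname{logit}p)$. Each conditional needs two rows. This proves the upper bound in Theorem 2, since the uniform joint has excess risk at most $1$. The lower bound in Theorem 2 shows in turn that the order $\log^2n/B$ cannot be improved.

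Iterating Theorem 4 gives the following inequality.

**Proposition 5 (KL oracle inequality).** *Let $M>0$, $\kappa=\sigma'(M)$ and $\Gamma=(104d/\kappa)^2$. For every design and integer $k\ge0$, there is a randomized construction of $\widehat q\propto\exp f_k$ in which each value $f_k(x)$ takes at most $\Gamma^k$ nonadaptive queries. For every teacher,*
$$\mathbb ER^{\rm KL}_\mu(\widehat q;p)\le\inf_{q>0}\Big\{R^{\rm KL}_\mu(q;p)+\frac\kappa2\big\|(|u_q|-M)_+\big\|^2\Big\}+\frac{\exp(-4\kappa k)}{32\kappa^2}.$$

The penalty vanishes on $\mathcal Q_M(\mu)$. Taking $k=\max\{0,\lfloor\log(B/2)/\log\Gamma\rfloor\}$ proves the upper bound in Theorem 1. For $k=0$ the output is uniform and no query is made.

Proposition 5 also covers comparators that satisfy only $\|u_q\|\le H$. Choose $M$ so that $\kappa H^2\le\varepsilon$. For fixed $H$ and $\varepsilon$, the budget for excess risk $\varepsilon$ is again polynomial in $d$.

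## 6. Discussion and Scope

**Statistical and computational scope.** As in [1], the design is known and only teacher queries are charged. We do not claim that the matrix in Theorem 4 can be sampled in time polynomial in $d$. Our projectors evaluate full conditionals and unnormalized probabilities. They do not compute normalizing constants or marginals.

**Accuracy relative to a true joint.** Let $w=\operatorname{logit}p$, and let $q_0$ be any positive joint. Then
$$\|\Pi w-u_{q_0}\|^2=\|w-u_{q_0}\|^2-\|w-\Pi w\|^2 .$$
Log-odds projection thus reduces the error against every possible truth by the teacher's incompatibility. Theorem 2 reproduces $\Pi w$ up to root-mean-square error $13d\|w\|/\sqrt B$.

**Remaining questions.** The hard design in Theorem 1 is far from uniform. Its comparison joints have bounded logits on the support of the design only. We do not know whether KL projection admits a budget polynomial in $d/\varepsilon$ under the uniform design. The sharp dependence of the exponent on $M$ is also open.

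## Conclusion

With continued access to the black box, near-optimal coherent projection needs no assumption on the interaction structure or on the design. Log-odds projection costs $\Theta(d^2/\varepsilon)$ queries per answer. Conditional-KL projection against bounded-logit joints costs $d^{\Theta(\log(1/\varepsilon))}$.

## Appendix A. Proof of the sparse projection theorem

Components can be treated separately, with zero rows for isolated vertices, so assume the graph is connected. If $B<171\log^2n$, take $S=0$. Assume from now on that $B\ge171\log^2n$.

For $h:V\to(0,\infty)$, put
$$\bar h(e)=h(e^+)+h(e^-),\qquad J(h)=\sum_e\mu_e\frac{(\nabla h(e))^2}{\bar h(e)} .$$

**Step 1: A heat-kernel representation.** Let $\pi$ be any strictly positive probability vector on $V$. Define $\Lambda$ on $L^2(\pi)$ by $\langle\Lambda f,g\rangle_\pi=\langle\nabla f,\nabla g\rangle$. Then $-\Lambda$ generates an irreducible Markov chain reversible for $\pi$. For $\alpha=(t,y)\in(0,\infty)\times V$, set
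$$h_\alpha=\exp(-t\Lambda)(\mathbf 1_y/\pi_y),\qquad \nu_\pi(d\alpha)=2\pi_y\,dt .$$
Each $h_\alpha$ is positive and has $\pi$-mean one.

Let $\phi_i$ be orthonormal eigenfunctions of $\Lambda$, with eigenvalues $\lambda_i$. Since $h_{t,y}=\sum_i\exp(-t\lambda_i)\phi_i(y)\phi_i$,
$$\int\langle\nabla h_\alpha,w\rangle\nabla h_\alpha\,\nu_\pi(d\alpha)=\sum_{\lambda_i>0}\frac{\langle\nabla\phi_i,w\rangle\nabla\phi_i}{\lambda_i}=\Pi w.\tag{2}$$
The last equality holds because the $\nabla\phi_i/\sqrt{\lambda_i}$ form an orthonormal basis of the gradients.

The inequality $(a-b)(\log a-\log b)\ge2(a-b)^2/(a+b)$ gives
$$-\frac d{dt}\sum_x\pi_xh_{t,y}(x)\log h_{t,y}(x)=\langle\nabla h_{t,y},\nabla\log h_{t,y}\rangle\ge2J(h_{t,y}).$$
The entropy on the left starts at $\log(1/\pi_y)$ and stays nonnegative. Define the *load* $m_\pi(x)=\int J(h_\alpha)h_\alpha(x)\,\nu_\pi(d\alpha)$. Integrating in $t$ and averaging over $y$ yields
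$$\sum_x\pi_xm_\pi(x)\le\sum_y\pi_y\log(1/\pi_y)\le\log n.\tag{3}$$

**Step 2: Balancing the load.** Some finite convex combination of the vectors $m_\pi$ is below $2\log n$ in every coordinate. Otherwise, separate their convex hull from the open convex set $\{m:\max_xm(x)<2\log n\}$. This gives a probability vector $\rho$ with $\sum_x\rho_xm_\pi(x)\ge2\log n$ for every $\pi$. But for $\pi=\frac23\rho+\frac13\,\mathrm{uniform}$, inequality (3) bounds that sum by $\frac32\log n$.

Take the same convex combination of the measures $\nu_\pi$, on the disjoint union of their index sets. The resulting measure $\nu$ still satisfies (2), and
$$m(x):=\int J(h_\alpha)h_\alpha(x)\,\nu(d\alpha)\le2\log n\qquad\text{for every }x.\tag{4}$$

**Step 3: Sampling whole potentials.** Let $\tau(s)=2(1-s)_+$. For $a\ge b>0$, direct integration gives
$$\int_0^\infty\tau(s/a)\,ds=a,\qquad\int_0^\infty\big(\tau(s/a)-\tau(s/b)\big)^2ds=\frac{4(a-b)^2}{3a}\le\frac83\,\frac{(a-b)^2}{a+b}.\tag{5}$$
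Set $K=B/(8\log n)$. Draw a Poisson process of triples $(\alpha,e,s)$, with $0<s<\max_xh_\alpha(x)$, of intensity
$$K\mu_e\frac{(\nabla h_\alpha(e))^2}{\bar h_\alpha(e)}\,\nu(d\alpha)\,ds .$$
The total intensity is finite by (4). Starting from $S=0$, let each triple add
$$\frac{\bar h_\alpha(e)}{K\,\nabla h_\alpha(e)}\;\tau\big(s/h_\alpha(x)\big)$$
to the entry $S_{xe}$, for every $x$.

By Campbell's theorem [16], the sum of a vector-valued function $F$ over a Poisson process has mean $\int F$ and total variance $\int\|F\|^2$, with both integrals taken against the intensity. Hence (2) and (5) give $\mathbb E\nabla Sw=\Pi w$. By (4) and (5),
$$\mathbb E\|\nabla Sw-\Pi w\|^2\le\frac8{3K}\sum_e\mu_ew_e^2\big(m(e^+)+m(e^-)\big)\le\frac{256\log^2n}{3B}\|w\|^2 .$$

**Step 4: A deterministic budget.** A triple affects row $x$ only if $s<h_\alpha(x)$. The number of such triples is Poisson with mean $Km(x)\le B/4$. By the exponential Markov inequality, it exceeds $B$ with probability at most $\exp(-B/2)\le1/(2n)$.

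Condition on the event that no row is affected by more than $B$ triples. This event has probability at least $1/2$ and does not involve $w$. The mean squared error at most doubles, and $512/3<171$. ∎

## Appendix B. Proof of the KL oracle inequality

**Step 1: A strongly convex majorant.** Let $A(u)=\log(1+\exp u)$. Define $\widetilde A$ by $\widetilde A=A$ on $[-M,M]$ and $\widetilde A''=\max\{A'',\kappa\}$. Then
$$A(u)\le\widetilde A(u)\le A(u)+\tfrac\kappa2(|u|-M)_+^2,\qquad\kappa\le\widetilde A''\le\tfrac14 .$$
The KL risk is $\sum_e\mu_e(A(u_e)-p_eu_e)$ plus a constant. Let $\widetilde R(u)$ be the same expression with $\widetilde A$ in place of $A$, and let $u^\circ$ minimize it over gradients. Every gradient $u$ satisfies $\widetilde R(u)\le\widetilde R(u^\circ)+\frac18\|u-u^\circ\|^2$. It therefore suffices to construct $u_k=\nabla f_k$ with
$$\epsilon_k:=\big(\mathbb E\|u_k-u^\circ\|^2\big)^{1/2}\le\frac{\rho^k}{2\kappa},\qquad\rho:=1-2\kappa\ge\tfrac12.\tag{6}$$

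Put $T(u)_e=u_e-4(\widetilde A'(u_e)-p_e)$. This map is $(1-4\kappa)$-Lipschitz, and $\|T(0)\|\le2$. Optimality gives $u^\circ=\Pi T(u^\circ)$, so $\|u^\circ\|\le1/(2\kappa)$. Thus $f_0=0$ satisfies (6).

**Step 2: Multilevel iteration.** Set $w_0=T(0)$ and $w_l=T(u_l)-T(u_{l-1})$ for $l\ge1$. Define
$$f_k=\sum_{l=0}^{k-1}S_{k,l}\,w_l .$$
The $S_{k,l}$ are independent matrices from Theorem 4, with at most $83d^2\,16^{k-l}/\kappa^2$ entries per row. Each has relative root-mean-square error at most $\kappa4^{-(k-l)}$ and is independent of $w_l$. Telescoping gives
$$u_k-u^\circ=\Pi\big(T(u_{k-1})-T(u^\circ)\big)+\sum_{l<k}(\nabla S_{k,l}-\Pi)w_l .$$
Assume (6) for all indices below $k$. For $1\le l<k$,
$$(\mathbb E\|w_l\|^2)^{1/2}\le(1-4\kappa)(\epsilon_l+\epsilon_{l-1})\le\rho^l/\kappa ,$$
and the final bound also holds for $l=0$. Minkowski's inequality now yields
$$\epsilon_k\le(1-4\kappa)\frac{\rho^{k-1}}{2\kappa}+\sum_{j=1}^k4^{-j}\rho^{k-j}\le(1-4\kappa)\frac{\rho^{k-1}}{2\kappa}+\rho^{k-1}=\frac{\rho^k}{2\kappa}.$$

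**Step 3: Query count.** By induction, one entry of $w_l$ costs at most $4\Gamma^l$ queries. One value of $f_k$ therefore costs at most
$$\frac{332d^2}{\kappa^2}\sum_{j=1}^k16^j\,\Gamma^{k-j}\le\frac{332\cdot32\,d^2}{\kappa^2}\,\Gamma^{k-1}\le\Gamma^k .$$
The queried keys depend only on $x$ and the sampled matrices. ∎

## Appendix C. Matching KL lower bound

**Proposition 6.** *Fix $M>0$. There are $C_1$ and $Q_0$, depending only on $M$, such that for all integers $t\ge1$ and $Q\ge Q_0$,*
$$d\ge C_1Q^6t\quad\text{and}\quad B\le\tfrac12(Q/2)^t\qquad\Longrightarrow\qquad\mathfrak M^{\rm KL}_B(d,M)\ge C_1^{-t}.$$

To deduce the lower bound in Theorem 1, take $Q=\lfloor d^{1/13}\rfloor$ and $t=\lceil\log(2B)/\log(Q/2)\rceil$. For large $d$ and $B\le\exp\sqrt d$, we have $t\le\sqrt d$, so the proposition applies.

The proof builds a network in $t$ levels whose KL optimum reveals a hidden bit. Each level multiplies the cost of finding that bit by $Q/2$. It reduces the weight of the revealing edges by only a constant factor.

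Throughout, set
$$a=M/2,\quad\kappa=\sigma'(M),\quad\psi=\sigma-\tfrac12,\quad k=8Q^3,\quad D=k^2,\quad N=8k .$$

**Step 1: A concavity gap.** The function $u\mapsto(1-\theta)\psi(u)+\theta\psi(u-a)$ has the unique zero
$$\zeta(\theta)=\frac a2+\operatorname{arsinh}\big((2\theta-1)\sinh(a/2)\big).$$
This follows from $\psi(u)=\frac12\tanh(u/2)$ and the addition formulas. On $[5/8,7/8]$, the second derivative of $\zeta$ is bounded above by a negative constant.

Let $X$ be a sum of $D$ independent uniform signs, and put
$$\Theta=\tfrac34+\tfrac18\operatorname{clip}_{[-1,1]}(X/k).\tag{7}$$
Then $N\Theta$ is an integer and $\mathbb E\Theta=3/4$. Since $\min\{x^2,1\}\ge x^2-x^4/4$ and $\mathbb E(X/k)^4\le3$, we have $\operatorname{Var}\Theta\ge1/256$. Hence there is $\Delta_0>0$, depending only on $M$, with
$$\zeta(3/4)-\mathbb E\zeta(\Theta)\ge2\Delta_0.\tag{8}$$
Fix $\eta=\min\{1/2,\ \psi(a)/4,\ \kappa\Delta_0,\ \kappa a/4\}$.

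**Step 2: Networks and cells.** A *network* is a connected oriented graph with positive weights $\mu_e$ and two terminals. Given a teacher table, a *state with current $I$* is a potential $f$ such that $|\nabla f|\le M$ on every edge and
$$y_e=\mu_e\big(\sigma(\nabla f(e))-p_e\big)$$
is a flow of value $I$ from the first terminal to the second. Its *voltage* is the value of $f$ at the second terminal minus its value at the first.

States of equal current can be joined in series, and their voltages add. States of equal voltage can be joined in parallel, and their currents add. Scaling all weights scales the current by the same factor.

A *cell of length $L$* is a network with a distinguished directed path, its *probe*, consisting of $L$ edges of weight $1$ and teacher value $1/2$. The cell has two families of tables, called types $0$ and $1$. It also has a real offset $\chi$ and $\eta$-Lipschitz functions $r_0,r_1:[-M,M]\to[-\eta,\eta]$ with the following property.

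> For every table of type $b$ and every $|v|\le M$, there is a state with current $\psi(v)$, logit $v$ on each probe edge, and voltage $L\big(\chi+ab+v+r_b(v)\big)$.

The level-$0$ cell is one probe edge in series with an edge of weight $W$ and teacher value $\sigma(ab)$. The logit on the second edge is $\operatorname{logit}(\sigma(ab)+\psi(v)/W)$. For a sufficiently large $W=W(M)$, this is a cell with $L=1$ and $\chi=0$.

**Step 3: Bundles.** Fix a cell. For $u\in[0,a]$, let $v_b(u)\in[-M,M]$ solve $ab+v+r_b(v)=u$. This solution exists and is unique. It is continuous in $u$, has difference quotients at least $1/2$, and lies within $\eta$ of $u-ab$.

A *bundle* consists of $N$ copies of the cell in parallel. Suppose a fraction $\theta\in[1/2,7/8]$ of them have type $1$. At voltage $L(\chi+u)$, the bundle has a state with current $Ng_\theta(u)$, where
$$g_\theta(u)=(1-\theta)\psi(v_0(u))+\theta\psi(v_1(u)).$$
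The function $g_\theta$ has difference quotients at least $\kappa/2$. It is within $\eta/4$ of the function in Step 1. With $i_0=\psi(a)/16$, it follows that $g_\theta(0)\le-i_0$ and $g_\theta(a)\ge i_0$.

Its inverse $u_\theta$ is therefore defined and $(2/\kappa)$-Lipschitz on $[-i_0,i_0]$, and
$$|u_\theta(0)-\zeta(\theta)|\le\eta/(2\kappa).\tag{9}$$

**Step 4: The next level.** Take a complete binary tree with $2D$ levels of internal nodes. These levels alternate between series composition and parallel composition. Place a bundle at each of the $4^D$ leaves, and call the resulting network a *laminate*.

Its tables are drawn as follows. Each internal node independently labels its two children $+1$ and $-1$ in random order. A leaf receives the fraction $\theta$ given by (7), where $X$ sums the labels on its root-to-leaf path that were assigned

- by the $D$ series nodes, for a laminate of type $0$;
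- by the $D$ parallel nodes, for a laminate of type $1$.

In each bundle, an independent uniformly random set of $N\theta$ cells receives type $1$, and the rest receive type $0$. Given their types, the tables of these cells are drawn independently by the same recursion. For every labeling, the empirical law of $\theta$ over the leaves is exactly the law of $\Theta$.

For $|i|\le i_0$, we claim that a laminate of type $b$ has a state with current $2^DNi$ and voltage $2^DL(\chi+U_b(i))$, where
$$U_0(i)=\mathbb Eu_\Theta(i),\qquad U_1(i)=u_{3/4}(i).$$

For type $0$, give every bundle current $Ni$. Inductively, the voltage of a subtree is its mean bundle voltage times $2$ to the number of its series levels. The two children of a parallel node have the same empirical law of $\theta$, so their voltages agree. The states therefore join as claimed.

For type $1$, give every bundle voltage $L(\chi+u)$ with $u=u_{3/4}(i)$. The two children of a series node have the same empirical law of $\theta$, so their currents agree. Since $g_\theta$ is affine in $\theta$, the total current is $2^DNg_{3/4}(u)=2^DNi$. This proves the claim.

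By (8) and (9), the gap $\Delta=U_1(0)-U_0(0)$ lies in $[\Delta_0,a]$. Set
$$L'=\lceil2^DL\Delta/a\rceil,\qquad\omega=2^DL/L'\le a/\Delta_0 .$$
Multiply all laminate weights by $W/(2^DN)$, and attach a new probe of length $L'$ in series. A probe logit $v$ corresponds to $i=\psi(v)/W$, which lies in $[-i_0,i_0]$ when $W$ is large. The total voltage is $L'(\chi'+ab+v+r'_b(v))$, where
$$\chi'=\omega(\chi+U_0(0)),\qquad r'_b(v)=\omega\big[U_b(\psi(v)/W)-U_0(0)\big]-ab .$$
The Lipschitz constant of $r_b'$ is at most $a/(2\kappa\Delta_0W)$. Also $|r'_b(0)|\le a/L'\le a^2/(2^D\Delta_0)$. For $W$ and $Q_0$ large in terms of $M$ alone, the new network is again a cell. Its graph and weights depend on neither its type nor the random labels.

Write the total weight of the level-$t$ cell as $m_tL_t$, where $L_t$ is its length. Then $m_0=1+W$ and $m_{t+1}\le1+(Wa/\Delta_0)m_t$. Hence
$$m_t\le C_2^{\,t+1},\qquad C_2=C_2(M).\tag{10}$$
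Each level multiplies the number of edges by a factor between $4^D$ and $2\cdot4^DN$.

**Step 5: One level hides its type.** Fix $s\le Q$ distinct cells of a laminate. Their root-to-leaf paths see a vector of $s$ signs at each level, and different levels are independent.

Group the levels into $D$ consecutive pairs, each with one series level and one parallel level. The paths separate in at most $s-1$ of these pairs. In every other pair, the series vector and the parallel vector have the same law. We can thus couple the two laminate types so that each path's sum $X$ differs by at most $2s$. Each relevant fraction $\theta$ then differs by at most $s/(4k)$.

Given the fractions, the probability of any prescribed types for the $s$ cells is a product of $s$ factors of the form
$$\frac{N\theta-l}{N-l'}\qquad\text{or}\qquad\frac{N(1-\theta)-l}{N-l'},\qquad0\le l\le l'<s .$$
Every numerator is at least $N/16$. Under the coupling, the logarithm of the product therefore changes by at most $4s^2/k$. The same bound holds for the log-ratio of the unconditional probabilities.

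Now divide the probability for $s$ cells by that for $s-1$ cells. Given the types of fewer than $Q$ cells, the conditional probability that another cell has type $1$ differs between the two laminate types by at most
$$8Q^2/k=1/Q.\tag{11}$$

**Step 6: The hiding effect multiplies.** Consider an adaptive algorithm that queries the types of level-$l$ cells. We simulate it using queries to the types of their parents at level $l+1$.

For a new query, let $\alpha_0$ and $\alpha_1$ be the conditional probabilities of answer $1$ under the two parent types, given the siblings already queried. Draw a uniform $\xi\in[0,1]$ and return $\mathbf 1\{\xi\le\alpha_b\}$, where $b$ is the parent's type. Query the parent only if this answer depends on $b$. For every fixed assignment of parent types, the simulated transcript has the correct law.

By (11), each of the first $Q$ queries below a parent forces a parent query with probability at most $1/Q$. The number of parents with more than $Q$ queried children is at most $1/Q$ times the number of child queries. The expected number of distinct queries therefore shrinks by a factor of at least $Q/2$.

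Give a level-$t$ cell a uniformly random type $b$. One teacher query reveals at most one level-$0$ type. After $t$ simulations, a $B$-query algorithm becomes one that reads $b$ with probability at most $B(2/Q)^t\le1/2$. Consequently, every $B$-query guess of $b$ is wrong with probability at least $1/4$.

**Step 7: The optimum reveals the type.** Put this random cell in parallel with a second level-$t$ cell carrying a fixed table of type $0$. We exhibit a state $f^*$ of total current zero.

If $b=0$, use probe logit $0$ in both cells. If $b=1$, give both cells voltage $L_t(\chi+u)$ with $u=u_{1/2}(0)$. By (9), the probe of the random cell then has logit
$$v_1(u)\le-\frac a2+\frac\eta{2\kappa}+\eta\le-\frac a4 .$$
In both cases the currents form a circulation. Normalize the weights to sum to one and call them $\lambda_e$. The currents now satisfy $\sum_e|y_e|\le1$, and the probe of the random cell has weight $1/(2m_t)$.

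**Step 8: Embedding in the cube.** Let $\beta$ be the least integer such that $2^\beta$ exceeds the number of edges. Then $2Dt\le\beta=O(Q^6t)$. Label the vertices, and separately the edges, by distinct $\beta$-bit strings. Let $\gamma_0,\gamma_1,\dots,\gamma_\ell=\gamma_0$ be a Hamiltonian cycle of the cube on $3\beta+2$ bits, so that $\ell=2^{3\beta+2}$.

We use $5\beta+2\le d$ coordinates, written as triples (vertex label, edge label, counter), and fix all remaining coordinates. Represent a vertex $x$ by a spanning tree of the subcube $\{(x,\cdot,\gamma_0)\}$. Represent an edge $e$ by the path
$$(e^-,e,\gamma_0)\to(e^-,e,\gamma_1)\rightsquigarrow(e^+,e,\gamma_1)\to(e^+,e,\gamma_2)\to\cdots\to(e^+,e,\gamma_\ell),$$
where $\rightsquigarrow$ changes the vertex label along a shortest path. These paths have disjoint interiors, which also avoid the trees.

Give each of the $\ell$ counter moves on this path weight $\lambda_e/(2\ell)$ and teacher value $p_e$. Call the label moves and the tree edges *wires*. There are $n_w\le2\cdot4^\beta$ wires. Give each weight $1/(2n_w)$ and teacher value $1/2$. All other keys have weight zero and teacher value $1/2$. This defines a design $\mu$ that does not depend on the random table.

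Choose $q^*\in\mathcal Q_M(\mu)$ whose log-potential equals $\ell f^*(x)$ on the tree of $x$ and increases by $\nabla f^*(e)$ at each counter move of $e$. Its logits $u^*$ vanish on wires.

Send current $y_e/(2\ell)$ along the path of each edge $e$, and close these currents through the trees. The result is a circulation $\widetilde y$ with $|\widetilde y_z|\le1/(2\ell)$ on every key $z$. A circulation has zero unweighted inner product with every gradient. By (1), any positive joint $q$ with logits $u$ therefore satisfies
$$R^{\rm KL}_\mu(q;p)-R^{\rm KL}_\mu(q^*;p)=\sum_{z\text{ counter}}\mu_z\,\mathrm{kl}(\sigma(u^*_z),\sigma(u_z))+\sum_{z\text{ wire}}\Big[\mu_z\log\cosh\frac{u_z}2-\widetilde y_zu_z\Big].\tag{12}$$
For $|j|\le1/2$,
$$\sup_u\{ju-\log\cosh(u/2)\}=\mathrm{kl}(\tfrac12+j,\tfrac12)\le4j^2 .$$
On wires, $|\widetilde y_z|/\mu_z\le n_w/\ell\le2^{-\beta-1}$. The wire sum in (12) is thus at least $-4^{-\beta}$.

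Now take any budget-$B$ projector. Ask it for a uniformly random counter key belonging to the probe of the random cell. Guess $b=1$ exactly when the returned logit is below $-a/8$. By Step 6, the guess is wrong with probability at least $1/4$.

By Step 7, a wrong guess makes that key's divergence in (12) at least $\frac\kappa2(a/8)^2$. These keys have total weight $1/(4m_t)$. Averaged over the random table, the expected excess risk is therefore at least
$$\frac{\kappa a^2}{2048\,m_t}-4^{-\beta}.$$
By (10) and $\beta\ge2Dt$, this is at least $C_1^{-t}$ when $Q_0$ and $C_1$ are large enough. Some fixed table attains at least the average. ∎

## Appendix D. Matching log-odds lower bound

Let $\mu$ be uniform, and write $w_j(y)$ for the teacher logit at target $j$ and context $y$.

**Step 1: The projection kernel.** Expand
$$w_j(y)=\sum_{F\ni j}\widehat w_j(F)\prod_{k\in F\setminus\{j\}}y_k,\qquad F\subseteq\{1,\dots,d\}.$$
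The table is a gradient exactly when $\widehat w_j(F)$ is the same for all $j\in F$. Hence $\Pi$ replaces each coefficient by its average over $j\in F$.

Fix a key $(i,x_{-i})$ and let $Y=(\Pi w)_i(x_{-i})$. Using $1/|F|=\int_0^1t^{|F|-1}dt$, we obtain
$$Y=Y_i+\frac12\sum_{j\ne i}x_j\sum_y\lambda_j(y)\,y_i\,w_j(y),\tag{13}$$
where $Y_i$ depends only on $w_i$. The probability law $\lambda_j$ is defined as follows. Draw $t\in[0,1]$ with density $2t$. Then draw independent signs, with $y_i$ uniform and $\mathbb Ey_k=tx_k$ for $k\ne i,j$.

Split according to whether $t>15/16$. For large $d$ and $B\le2^{d/25}$, any $B$ contexts have total $\lambda_j$-mass at most
$$\tfrac18+B(31/32)^{d-2}\le\tfrac14.\tag{14}$$

**Step 2: A prior on fixed tables.** Put $\delta^2=\frac12\min\{1/d,\,d/B\}$. Draw independent uniform signs $s_{jk}$ for ordered pairs $j\ne k$. Given these signs, draw the entries $w_j(y)\in\{-1,+1\}$ independently, with means $\frac12\sin(\delta\sum_{k\ne j}s_{jk}y_k)$. For $j\ne i$, this mean equals
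$$\tfrac12\cos\delta\,\sin\phi_j(y)+\tfrac12s_{ji}y_i\sin\delta\,\cos\phi_j(y),\qquad\phi_j(y)=\delta\sum_{k\ne i,j}s_{jk}y_k.\tag{15}$$

Fix the projector's seed. Let $\mathcal T$ contain its transcript at the chosen key, together with all $s_{jk}$ for $k\ne i$. The likelihood factors over targets. Thus $w_i$ and the pairs $(s_{ji},w_j)$, $j\ne i$, are independent given $\mathcal T$.

Put $m_j=\mathbb E[s_{ji}\mid\mathcal T]$, and reveal the signs in $\mathcal T$ before the queries. A new query to target $j$ then updates only $m_j$. Its binary response has conditional variance at least $3/4$. By (15), its conditional covariance with $s_{ji}$ is at most $\delta/2$ in absolute value. The martingale increment therefore has second moment at most $(\delta/2)^2/(3/4)$. Summing over queries gives
$$\sum_{j\ne i}\mathbb Em_j^2\le B\delta^2/3\le d/6.\tag{16}$$

**Step 3: Posterior variance.** Let $Z=\sum_{j\ne i}x_js_{ji}$. By (13) and (15),
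$$\operatorname{Cov}(Y,Z\mid\mathcal T)=\frac{\sin\delta}4\sum_{j\ne i}(1-m_j^2)\,b_j,\qquad b_j=\sum_{y:\,(j,y)\text{ unqueried}}\lambda_j(y)\cos\phi_j(y).$$
Here $|b_j|\le1$. Also $\mathbb E\cos\phi_j(y)=\cos^{d-2}\delta\ge3/4$, so (14) gives $\mathbb Eb_j\ge1/2$. Together with (16), for $d\ge6$,
$$\mathbb E\operatorname{Cov}(Y,Z\mid\mathcal T)\ge\frac{\sin\delta}4\Big(\frac{d-1}2-\frac d6\Big)\ge\frac{d\sin\delta}{16}.$$
Since $\operatorname{Var}(Z\mid\mathcal T)\le d$, the Cauchy–Schwarz inequality yields
$$\mathbb E\operatorname{Var}(Y\mid\mathcal T)\ge\frac{d\sin^2\delta}{256}\ge\frac1{1024}\min\Big\{1,\frac{d^2}B\Big\}.$$
The projector's logit at this key is $\mathcal T$-measurable, so its mean squared distance from $Y$ is at least this large. Averaging over seeds and keys proves the lower bound in Theorem 2. ∎

## Appendix E. Proof of the unbounded-comparator barrier

Let $\mu$ be uniform on a cyclically oriented Hamiltonian cycle of the cube, with $n=2^d$ edges. Let the teacher $p^0$ equal $3/4$ on every key, and let $u$ be the projector's logits on this teacher. They sum to zero around the cycle. Comparing with the uniform joint through (1), the expected excess risk $E_0$ satisfies
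$$E_0\ge\mathbb E\,\mathrm{kl}(1/2,\sigma(u_z)),$$
where the expectation is over the seed and $z\sim\mu$.

Now change the teacher to $0$ on one uniformly random cycle edge. Consider the joint with logit $-(n-1)\log3$ on that edge and $\log3$ on the other cycle edges. Its risk is at most $3^{1-n}/n\le10^{-4}$.

Fix a seed and a key $z$. With probability at least $1-(B+1)/n\ge1/2$, the changed edge is neither $z$ nor a key queried while answering $z$ on $p^0$. The answer is then still $u_z$. The average excess risk $E_1$ on the changed teachers therefore satisfies
$$E_1\ge\tfrac12\mathbb E\,\mathrm{kl}(3/4,\sigma(u_z))-10^{-4}.$$
Pinsker's inequality gives $\mathrm{kl}(1/2,r)+\mathrm{kl}(3/4,r)\ge1/16$ for every $r\in(0,1)$. Hence $E_0+2E_1\ge1/16-2\cdot10^{-4}$, and $\max\{E_0,E_1\}\ge1/50$. ∎
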